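# Computational limits of subset multivariate changepoint detection: a cube-root law for the Gaussian penalised cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The SUBSET procedure of Tickle, Eckley and Fearnhead optimises a penalised likelihood exactly over one changepoint and the variates it affects, but searches greedily when there are several changepoints. We study how far this search can be improved in the worst case, for the Gaussian change in mean cost with SUBSET's own penalties. For $d$ series of length $n$, with $d$ part of the input, it is NP-hard to come within $n^{1-\epsilon}$ of the minimum cost. For fixed $d$, we give a dynamic program that comes within one unit of the minimum in $n^{1+d/3+o(1)}$ operations.

Better pruning cannot reduce the coefficient $1/3$. Among sequential procedures that retain $M$ candidate segmentations, the least worst-case loss is $nM^{-3/d}$ up to logarithmic factors, for $M$ from $8^d$ to nearly $n^d$. This bound is unconditional. If the primal pathwidth hypothesis holds, no algorithm of any kind has a smaller coefficient as $d\to\infty$. Under that hypothesis we also find how the optimal coefficient depends on the accuracy and on the number of changepoints.

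## 1 Introduction

For a single series, penalised likelihood segmentation can be carried out exactly by dynamic programming, often in close to linear time (Jackson et al., 2005; Killick et al., 2012; Maidstone et al., 2017). With many series, a change may affect only some of them, so an affected set has to be chosen along with each location.

Tickle et al. (2020) introduced SUBSET for this setting. Its piecewise linear penalty allows the best single changepoint, together with the best of the $2^d$ affected sets, to be found in $O(nd)$ operations. Further changes are found by Wild Binary Segmentation, and a post-processing step repairs affected sets that neighbouring changes have masked. Neither step comes with a guarantee on the penalised cost. The obvious improvement would be to minimise that cost over all changepoints jointly, exactly or to within a negligible error.

We determine the price of this improvement. Suppose that an additive error $\eta$ is allowed, and that the optimal segmentation has at most $m$ changepoints. Up to logarithmic factors, we show that each variate need only multiply the running time by

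$$
\min\left\{(m/\eta)^{1/2},\ (n/\eta)^{1/3}\right\}. \tag{1}
$$

We then construct data on which this cannot be beaten. For pruned dynamic programs we prove the cube-root term optimal without any assumption. For arbitrary algorithms we prove both terms optimal under a complexity hypothesis, stated in Section 4.3. The same construction shows that, unless P = NP, no algorithm running in time polynomial in $n$ and $d$ guarantees even $\eta=n^{1-\epsilon}$. All of these are worst-case results for the Gaussian cost.

## 2 An Introduction to the Subset Multivariate Cost

The data are $y_{i,t}$, for $i=1,\dots,d$ and $t=1,\dots,n$. A *segmentation* $\boldsymbol\tau$ assigns a set of changepoints $\boldsymbol\tau_i\subseteq\{1,\dots,n-1\}$ to each variate. The affected set at time $t$ is $\mathcal S_t=\{i:t\in\boldsymbol\tau_i\}$. The number of changepoints is the number of $t$ with $\mathcal S_t\neq\emptyset$.

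For an interval $I$, write $\bar y_{i,I}$ for the mean and $\mathcal C(y_{i,I})=\sum_{t\in I}(y_{i,t}-\bar y_{i,I})^2$. The penalised cost is

$$
Q(\boldsymbol\tau)=\sum_{i=1}^d\ \sum_{\text{segments } I\text{ of }\boldsymbol\tau_i}\mathcal C(y_{i,I})+\sum_{t=1}^{n-1}\operatorname{Pen}(|\mathcal S_t|),
$$

where $\operatorname{Pen}(0)=0$ and $\operatorname{Pen}(p)=\min\{\beta+\alpha p,K\}$ for $p\ge1$. The first term is the residual sum of squares (RSS). The SUBSET test rejects exactly when some segmentation with one changepoint has a lower cost than the segmentation with none.

We measure accuracy by the *excess*, $Q(\boldsymbol\tau)-\min Q$. This is on the same scale as the likelihood ratio statistic. Throughout, we put $\lambda=\alpha+\beta$ and assume

$$
\alpha\ge1,\qquad \beta\ge1,\qquad K\ge\beta+3\alpha. \tag{2}
$$

Tickle et al. (2020, Theorem 4.1) take $\alpha=2\log d$, $\beta$ a constant multiple of $\log n$, and $K=\beta+d+\sqrt{2\beta d}$. We call these the *SUBSET penalties*. They satisfy (2) for every $d\ge2$ once $\beta\ge18$, because then $\sqrt{2\beta d}\ge6\sqrt d\ge3\alpha$.

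## 3 Background

Two extreme cases are easy. If $\beta=0$ and there is no cap, the variates separate. If the penalty does not depend on the affected set, all variates may be taken to change together. Optimal Partitioning (Jackson et al., 2005) solves either case in $O(dn^2)$ operations.

The penalty $\beta+\alpha p$ was studied by Pickering (2016), whose exact algorithm, Subset Multivariate Optimal Partitioning (SMOP), costs $O(dn^{2d})$. Later work has obtained fast algorithms by altering the problem. Fisch et al. (2022) optimise over subsets exactly when the variates return to a known baseline after each anomaly. Bardwell et al. (2019) consider only the most recent change in each series, and apply a heuristic for the $K$-median problem.

A shared cost plus a cost per item also appears in the joint replenishment problem of inventory theory. Dynamic programs over vectors of times are classical there (Zangwill, 1966), and the problem is NP-hard (Arkin et al., 1989). That hardness does not transfer directly to $Q$. Our segment costs cannot be prescribed freely, as all of them are sums of squares computed from the same observations, and the penalties are fixed by $n$ and $d$. We know of no published lower bound for minimising $Q$.

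Approximation schemes for least squares segmentation, such as that of Guha et al. (2006), control the relative error. On noisy data the RSS is of order $nd$, so a small relative error can still exceed the penalty many times over. We therefore work with additive error.

## 4 The Price of Accuracy

### 4.1 Approximating the Optimal Segmentation

A dynamic program can describe the current segment of a variate in two familiar ways: by its starting point, as in Optimal Partitioning, or by a rounded value of its mean, as in the Viterbi algorithm. We use the first description for segments of length at most $L$ and the second for longer ones. In an optimal segmentation, the mean of a long segment is close to the mean of any $L$ consecutive observations within it. Only about $L$ rounded values are therefore relevant at any one time.

**Theorem 4.1.** *For each integer $L\ge1$ there is a dynamic program that retains at most $(2L+2)^d$ partial segmentations, uses $O\{nd(5L+5)^d\}$ arithmetic operations, and on every dataset has excess at most $2\lambda dn/L^3$. For $L=n$ it is exact.*

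When there are few changes, it is better to adapt the rounding to the length of the segment.

**Theorem 4.2.** *For each integer $L\ge1$ there is a dynamic program that uses $O[nd\{42L\log_2(2n)\}^d]$ arithmetic operations and has excess at most $2\lambda d(m+1)/L^2$ whenever some minimiser of $Q$ has at most $m$ changepoints.*

**Proof**: Both results are proved in Section B.

Fix $d$ and take the SUBSET penalties. An excess of at most one is then attained in $n^{1+d/3+o(1)}$ operations on all data. If the number of changes is bounded, $n(\log n)^{O(d)}$ operations suffice. The exact case $L=n$ is a routine recursion and is included only for comparison.

### 4.2 Theory for Pruning Procedures

A *pruning procedure with budget $M$* reads the data in time order. After seeing the observations up to time $t$, it holds a list of at most $M$ segmentations of them. Each member extends a member of the previous list, by specifying which variates change at $t-1$. The output is a member of the final list. The rule for choosing the lists may be randomised, may depend on all past data, and may use unlimited computation.

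This class contains SMOP under any pruning rule based on past data, and the algorithm of Theorem 4.1. For $d=1$ it contains PELT and FPOP (Killick et al., 2012; Maidstone et al., 2017) with any rule for limiting the number of candidates. The definition is in the spirit of the backtracking model of Alekhnovich et al. (2011).

Let $\mathcal E(n,d,M)$ be the infimum, over such procedures, of the largest expected excess over datasets.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, under (2), if $8\le M^{1/d}\le cn/(d^4\lambda^2)$ then*

$$
\frac{c}{d^{12}\lambda^{6}}\,\frac{n}{M^{3/d}}\ \le\ \mathcal E(n,d,M)\ \le\ 128\,\lambda d\,\frac{n}{M^{3/d}}.
$$

**Proof**: Given in Section B.

For fixed $d$ and logarithmic penalties, a budget of $n^{d/3+o(1)}$ is therefore both necessary and sufficient for bounded excess.

### 4.3 Theory for Arbitrary Algorithms

Theorem 4.3 does not cover an algorithm that looks ahead, or one that stores its candidates implicitly, for example through a separate list for each variate. We now allow any algorithm.

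Fix $0<b\le1$ and $-2\le a<b$. An algorithm *solves the $(a,b)$ problem* if it returns a segmentation with excess at most $n^a$ whenever some minimiser of $Q$ has at most $n^b$ changepoints. Observations are given to $O(\log n)$ bits. The exponent corresponding to (1) is

$$
\kappa=\min\left\{\frac{b-a}{2},\ \frac{1-a}{3}\right\}\in(0,1].
$$

Sharp exponents have often been derived from the strong exponential time hypothesis. Its refutation was reported in 2026 (see MIT Hardness Group et al., 2026), and we do not use it. Part (iii) below uses a weaker assumption, due to Lampis (2025), of which we know no refutation.

A *path decomposition* of a Boolean formula is a sequence of sets of variables, called bags. Each variable must appear in a consecutive run of bags, and the variables of each clause must lie together in some bag. The width is the largest bag size minus one.

**Primal pathwidth hypothesis.** *For no $\epsilon>0$ can a 3-SAT formula $\phi$, supplied with a path decomposition of width $w$, be decided in time $(2-\epsilon)^w|\phi|^{O(1)}$.*

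**Theorem 4.4.** *Take the SUBSET penalties, and fix $a$ and $b$ as above.*

*(i) If the $(a,b)$ problem can be solved in time polynomial in $n$ and $d$, then $\mathrm P=\mathrm{NP}$. This remains true under the restriction $d\le n^\epsilon$, for any fixed $\epsilon>0$.*

*(ii) If it can be solved in time $g(d)\,n^{O(1)}$ for some computable $g$, then $\mathrm{FPT}=\mathrm W[1]$.*

*(iii) If, for some fixed $d\ge3$, it can be solved in time $O(n^e)$ with $1\le e<\kappa(d-2)$, then the primal pathwidth hypothesis is false.*

*(iv) For every fixed $d\ge 2$, it can be solved in time $n^{1+\kappa d+o(1)}$.*

**Proof**: Given in Section B.

Under the hypothesis, the best exponent of $n$ is thus $\kappa d$, to within an additive error of two for every $d\ge 3$. The table gives some special cases.

| Excess | Changepoints | Exponent attained | Conditional lower bound |
|---|---|---|---|
| $0$ | unrestricted | $d+1$ | $d-2$ |
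| at most $1$ | unrestricted | $1+d/3$ | $(d-2)/3$ |
| at most $1$ | at most $n^b$, $0<b\le2/3$ | $1+bd/2$ | $b(d-2)/2$ |

### 4.4 Relationship to SUBSET

With polynomially many intervals, SUBSET is a randomised polynomial-time algorithm. The reduction behind Theorem 4.4(i) applies equally to such algorithms. Unless NP = RP, there are therefore datasets on which the excess of SUBSET is above $n^{1-\epsilon}$ with probability more than one half. No polynomial-time post-processing removes this.

The hard datasets exploit the interaction between neighbouring changes. We build a block of length $T$ whose CUSUM statistic has many tied maxima, and follow it by its mirror image. The two changepoints then fit best when placed symmetrically, so a variate can carry a choice from block to block. One further variate avoids paying $\beta$ only if it can share a changepoint with another, which lets it check a clause about these choices.

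Ignoring logarithmic factors, an inconsistent choice costs $T^{-2}$. The construction can be repeated about $\min\{m,n/T\}$ times. Equating the total loss to $\eta$ gives (1).

## 5 Conclusions

The exact optimisation that SUBSET performs for one change has no polynomial-time extension to many changes unless P = NP, even if a very large error is tolerated. For a fixed number of variates, accepting one unit of error divides the coefficient of $d$ in the exponent by three. No pruning procedure does better, and under the primal pathwidth hypothesis neither does any other algorithm.

The lower bounds use carefully arranged data, and we make no claim that typical noisy data are hard. They also leave a logarithmic gap in Theorem 4.3, and a gap of at most three between the exponents in Theorem 4.4. We have not treated non-Gaussian costs.

## References

Alekhnovich, M., Borodin, A., Buresh-Oppenheim, J., Impagliazzo, R., Magen, A. and Pitassi, T. (2011). Toward a model for backtracking and dynamic programming. *Computational Complexity*, 20.

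Arkin, E., Joneja, D. and Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8.

Bardwell, L., Fearnhead, P., Eckley, I. A., Smith, S. and Spott, M. (2019). Most recent changepoint detection in panel data. *Technometrics*, 61.

Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science*, 141.

Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2022). Subset multivariate collective and point anomaly detection. *Journal of Computational and Graphical Statistics*, 31.

Guha, S., Koudas, N. and Shim, K. (2006). Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12.

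Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107.

Lampis, M. (2025). The primal pathwidth SETH. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Pickering, B. J. (2016). *Changepoint Detection for Acoustic Sensing Signals*. PhD thesis, Lancaster University.

Tickle, S. O., Eckley, I. A. and Fearnhead, P. (2020). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. arXiv:2011.03599.

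Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.

Zangwill, W. I. (1966). A deterministic multiproduct, multi-facility production and inventory model. *Operations Research*, 14.

---

# Supplementary Material

## A Preliminary Lemmas

Three elementary facts are used repeatedly.

- **(F1)** Splitting a segment into parts of lengths $u$ and $v$, whose means differ by $\delta$, lowers the RSS by $uv\delta^2/(u+v)$.
- **(F2)** Two observations in the same segment that differ by $\delta$ contribute at least $\delta^2/2$ to the RSS.
- **(F3)** Under (2), $\operatorname{Pen}(p+1)-\operatorname{Pen}(p)$ lies in $[0,\lambda]$ for all $p$, and is at least $1$ for $p\le2$.

The first lemma is the basis of both algorithms. The second lets us add up losses over repeated copies of a dataset.

**Lemma A.1.** *Let $I$ be a segment of variate $i$ in a minimiser of $Q$. For every interval $J\subseteq I$,*
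$$|J|(\bar y_{i,J}-\bar y_{i,I})^2\le2\lambda.$$

**Lemma A.2.** *Take a sequence of $d$-variate datasets with entries in $[-Y,Y]$, and let $B\ge\lambda$. Join them end to end, adding $2k(Y+B)$ to every entry of the $k$th. Use the same penalty for the pieces as for the whole.*

*Then the excess of any segmentation is at least the sum of the excesses of its restrictions to the pieces. A minimiser is obtained by minimising on each piece and changing all variates at each join.*

**Proof of Lemma A.1**: Add changepoints to variate $i$ at the ends of $J$. By (F3), the penalty rises by at most $2\lambda$. Fitting $\bar y_{i,J}$ on $J$, and leaving the other fitted values as they were, lowers the RSS by $|J|(\bar y_{i,J}-\bar y_{i,I})^2$. Optimality gives the claim. ∎

**Proof of Lemma A.2**: Every observation after a join exceeds every observation before it by at least $2B$. Adding a missing join to any variate therefore lowers the RSS by at least $2B^2\ge\lambda$, by (F1), and raises the penalty by at most $\lambda$. So adding all missing joins does not increase $Q$. Once they are present, $Q$ is the sum of the costs on the pieces, plus $\operatorname{Pen}(d)$ for each join. Both claims follow. ∎

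We next build a block with prescribed optimal changepoints. Let $T$ be a multiple of $4$, let $P$ be a non-empty set of integers in $[T/2,3T/4]$, and let $h>0$. Put $f(t)=\sqrt{t(T-t)}$, and let $F$ interpolate $f$ linearly between the points of $P\cup\{0,T\}$. The *profile* with set $P$ and height $h$ is

$$
u_j=h\{F(j)-F(j-1)\},\qquad j=1,\dots,T.
$$

**Lemma A.3.** *The profile has the following properties.*

*(a) All $u_j$ lie in $[-2h,h]$. They take a common non-negative value for $j\le\min P$, and a common value of at most $-h$ for $j>\max P$.*

*(b) There is a $\rho\le9h^2(\max P-\min P)$ such that $\mathcal C(u_{1:t})+\mathcal C(u_{t+1:T})$ equals $\rho$ for $t\in P$, and is at least $\rho+2h^2/T$ for all other $t\in\{1,\dots,T-1\}$.*

*(c) For $t\in P$, the means before and after $t$ are $h\sqrt{(T-t)/t}$ and $-h\sqrt{t/(T-t)}$. Each of these expressions changes by at least $h/(2T)$ if $t$ is replaced by another integer in $[T/2,3T/4]$.*

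**Proof of Lemma A.3**: The partial sums of $u$ are $hF(t)$, and $F(T)=0$. This gives the means in (c). Their derivatives in $t$ have constant sign and absolute values

$$
\frac{hT}{2t^{3/2}(T-t)^{1/2}}\quad\text{and}\quad\frac{hT}{2t^{1/2}(T-t)^{3/2}},
$$

both at least $h/(2T)$. This proves (c).

Since $F$ is concave, $u$ is non-increasing. It is constant up to $\min P$ and after $\max P$. By (c), its first value lies in $(0,h]$ and its last in $[-\sqrt3h,-h]$. This proves (a).

For (b), we have

$$
\mathcal C(u_{1:t})+\mathcal C(u_{t+1:T})=\sum_ju_j^2-h^2T\,\{F(t)/f(t)\}^2,
$$

which equals $\rho=\sum_ju_j^2-h^2T$ on $P$. To bound $\rho$, split at $\min P$ and fit the values $u_1$ and $u_T$. At most $\max P-\min P$ residuals are non-zero, and each is at most $3h$ in size.

Now let $t$ be an integer strictly between consecutive interpolation points $t_-$ and $t_+$. As $f''=-T^2/(4f^3)\le-2/T$,

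$$
f(t)-F(t)\ge(t-t_-)(t_+-t)/T\ge1/T.
$$

Using $0\le F\le f\le T/2$, we obtain $\{F(t)/f(t)\}^2\le F(t)/f(t)\le1-2/T^2$. This completes (b). ∎

We will use these blocks to represent a simple kind of computation.

**Programs.** A *program* has $r$ registers, taking values in $\{0,\dots,N-1\}$, and $D$ steps. Step $k$ resets at most one register, and specifies a non-empty set $X_{i,k}$ of permitted values for each register $i$. All values are permitted unless we say otherwise. In a *program with tests*, each step also specifies sets of values $A_{1,k},\dots,A_{r,k}$, not all empty.

A *successful run* is a choice of values $x_{i,k}\in X_{i,k}$ such that:

- for $k\ge2$, $x_{i,k}=x_{i,k-1}$ unless step $k$ resets register $i$;
- if there are tests, then for each $k$ there is an $i$ with $x_{i,k}\in A_{i,k}$.

**The dataset of a program.** There is one variate for each register. If there are tests, there is one further variate, the *checker*. Choose an integer $B\ge D(r+3)\lambda+1$, so that $B\ge9$, and set

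$$
W=72DrBN,\qquad V=3rW,\qquad T=288DBV=62208\,(DrB)^2N,
$$

$$
h^2=\frac1{36DrN}=\frac{2B}{W},\qquad h_0^2=\frac1{36DV}=\frac{8B}{T}.
$$

Note that $h_0\le h\le1$, $N\le W$ and $V\le T/4$. Value $x$ of register $i$ is represented by the position

$$
p_i(x)=T/2+(3i-2)W+x.
$$

This lies in *zone* $i$, the open interval $(T/2+3(i-1)W,\ T/2+3iW)$. The zones are disjoint and lie in $[T/2,T/2+V]$.

The data consist of $D$ blocks of length $T$. In block $k$:

- register $i$ has the profile with set $p_i(X_{i,k})$ and height $h$;
- the checker has the profile with set $\bigcup_ip_i(A_{i,k})$ and height $h_0$.

Even-numbered blocks are then reversed in time, and positions within them are counted from the right-hand end.

Finally, we *mark* every boundary between blocks for the checker. For register $i$, we mark the boundary before block $k\ge2$ if step $k$ resets it. At each of its marked boundaries, we add $B+5$ to all later observations of the variate. All entries are then at most $Y=D(B+5)+2$ in absolute value.

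A segmentation *encodes* a successful run if its changepoints are exactly the following:

- the marked boundaries;
- position $p_i(x_{i,k})$ in block $k$, for register $i$;
- for the checker, one position $p_i(x_{i,k})$ in block $k$ such that $x_{i,k}\in A_{i,k}$.

**Lemma A.4.** *There is a number $Q_0$ such that every segmentation encoding a successful run has cost $Q_0$, and every other segmentation has cost at least $Q_0+T^{-2}$.*

**Proof of Lemma A.4**: Let $E$ be the sum, over all variates and blocks, of the numbers $\rho$ from Lemma A.3(b). Then

$$
E\le9Drh^2N+9Dh_0^2V=1/2.
$$

Let $\Pi$ be the penalty for the marked boundaries, plus $Dr\lambda$, plus $D\alpha$ if there is a checker. At most two variates are marked at any boundary, so $\Pi\le D(r+3)\lambda\le B-1$. Put $Q_0=\Pi+E$.

An encoding has penalty $\Pi$. If every variate were also cut at every block boundary, its RSS would be $E$. At an unmarked boundary, the register has the same position in the two adjacent blocks, which have opposite orientations. By Lemma A.3(c), the two parts that meet there have equal means, so removing the cut costs nothing. An encoding therefore has cost $Q_0$.

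Conversely, suppose $Q(\boldsymbol\tau)<Q_0+T^{-2}$. Then both the RSS and the penalty of $\boldsymbol\tau$ are less than $\Pi+1\le B$. We show in three steps that $\boldsymbol\tau$ is an encoding.

*Step 1: certain changepoints must be present.* The two observations on either side of a marked boundary differ by at least $B+2$. By (F2), omitting that changepoint gives an RSS of at least $B$.

Suppose register $i$ has no changepoint in its zone in some block. The $3W$ observations spanned by the zone then lie in one segment. By Lemma A.3(a), each of the first $W$ differs from each of the last $W$ by at least $h$. Pairing them, the RSS is at least $Wh^2/2=B$.

Suppose the checker has no changepoint strictly inside some block. Pairing the first and last quarters of the block, the RSS is at least $Th_0^2/8=B$.

All three cases contradict the bound on the RSS.

*Step 2: there are no other changepoints.* Form $\boldsymbol\tau^\circ$ from $\boldsymbol\tau$ by keeping the marked boundaries and, in each block, one changepoint of each register in its zone and one interior changepoint of the checker. Every affected set of $\boldsymbol\tau^\circ$ has size at most two. Its penalty is $\Pi$, plus $\beta$ for each block in which the checker's changepoint does not coincide with that of a register.

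By (F3), if $\boldsymbol\tau\ne\boldsymbol\tau^\circ$ then the penalty of $\boldsymbol\tau$ is larger by at least $1$. Since that penalty is below $\Pi+1$ and $\beta\ge1$, we have $\boldsymbol\tau=\boldsymbol\tau^\circ$. Moreover, in every block the checker shares its changepoint with a register.

*Step 3: the positions form a successful run.* Each variate has exactly one changepoint inside each block, so no segment crosses more than one boundary. The penalty is $\Pi$, and $Q(\boldsymbol\tau)-Q_0$ is a sum of non-negative terms of two kinds. The first kind is the amount by which the RSS of a variate within a block exceeds its $\rho$. The second is the cost, given by (F1), of merging across an unmarked boundary.

By Lemma A.3(b), a position outside the set of the profile gives a term of the first kind of at least $2h_0^2/T>T^{-2}$. So register $i$ has a position $p_i(x_{i,k})$ with $x_{i,k}\in X_{i,k}$. The checker's position is one of these and lies in its own set. Since the zones are disjoint, the test at step $k$ is passed.

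If $x_{i,k}\ne x_{i,k-1}$ at an unmarked boundary, the parts being merged have lengths at least $T/4$. By Lemma A.3(c), their means differ by at least $h/(2T)$. The corresponding term is at least

$$
\frac T8\cdot\frac{h^2}{4T^2}\ge\frac{h_0^2}{32T}=\frac{B}{4T^2}>T^{-2}.
$$

This is impossible, so $\boldsymbol\tau$ encodes a successful run. ∎

The last lemma enlarges this gap by repetition.

**Lemma A.5.** *Take the SUBSET penalties, fix $a$ and $b$ as in Section 4.3, and fix $\epsilon>0$. Consider a program with tests, and put $d=r+1$ and $s=\max\{D,d,\lceil\log N\rceil\}$. In time $nd(\log n)^{O(1)}$ we can construct a $d$-variate dataset with $O(\log n)$-bit entries, where*

$$
d^{1/\epsilon}\le n\le s^{O(1)}N^{1/\kappa},
$$

*with the following property. If the program has a successful run, then every minimiser of $Q$ has at most $n^b$ changepoints, and a successful run can be read off from any segmentation with excess at most $n^a$.*

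**Proof of Lemma A.5**: Let $C=\max\{17,3/b,1/\epsilon\}$ and $n=\lceil(s^CN)^{1/\kappa}\rceil$, so that $n\ge s^C$. By enlarging $s$, we may assume that it exceeds any given constant. Then (2) holds. Also $\lambda=O(s)$, so $\lambda\le s^2$.

Build the dataset of the program with $B=D(r+3)s^2+1\le s^5$. Then

$$
T\le s^{15}N\le n^\kappa/s^2.
$$

Let $R=\lceil2n^aT^2\rceil$. Using $\kappa\le1$, $a+3\kappa\le1$, $a+2\kappa\le b$ and $n^b\ge s^3$, we find

$$
RDT\le\frac{n^\kappa}{s}+\frac{2n^{a+3\kappa}}{s^5}\le n,\qquad
RDd\le s^2+\frac{2n^{a+2\kappa}}{s^2}\le n^b.
$$

Use Lemma A.2 to join $R$ copies of the dataset, followed by a piece of zeros that brings the length to $n$. Call the result $y$. Its entries are $O(n^3)$.

Let $y'$ approximate $y$ entrywise to within $n^{-8}$, using $O(\log n)$ bits per entry. This is the dataset we return. The RSS of a segmentation is the squared norm of an orthogonal projection of the data. Replacing $y$ by $y'$ therefore changes every cost by at most

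$$
\|y-y'\|(\|y\|+\|y'\|)=O(dn^{-4})\le n^{-2}/4.
$$

Suppose there is a successful run. A minimiser for $y'$ has excess at most $n^{-2}/2<T^{-2}$ for $y$. By Lemmas A.2 and A.4, it is an encoding on each copy and has no changepoint inside the final piece. It thus has at most $RDd\le n^b$ changepoints.

A segmentation with excess at most $n^a$ for $y'$ has excess at most $3n^a/2<RT^{-2}$ for $y$, since $a\ge-2$. By the same two lemmas, it encodes a successful run on at least one copy. We find this run by checking each copy against the program. ∎

## B Proofs of Main Results

**Proof of Theorem 4.1**: Put $\gamma=(8\lambda/L^3)^{1/2}$. For $t>L$, let $G_{i,t}$ be the set of multiples of $\gamma$ within $(L+1)\gamma/2$ of the mean of $y_{i,t-L+1:t}$. It has at most $L+2$ elements.

The state of variate $i$ at time $t$ is either an *age* $\ell\in\{1,\dots,L\}$ or a *level* $g\in G_{i,t}$. At time $1$ every variate has age $1$. The moves from time $t$ to $t+1$ are as follows.

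| Move | Cost |
|---|---|
| any state to age $1$ (a change at $t$) | $0$ |
| age $\ell<L$ to age $\ell+1$ | $\mathcal C(y_{i,t-\ell+1:t+1})-\mathcal C(y_{i,t-\ell+1:t})$ |
| age $L$ to level $g\in G_{i,t+1}$ | $\sum_{j=t-L+1}^{t+1}(y_{i,j}-g)^2-\mathcal C(y_{i,t-L+1:t})$ |
| level $g$ to level $g$, if $g\in G_{i,t+1}$ | $(y_{i,t+1}-g)^2$ |

A joint move consists of one move for each variate. Its cost is the sum of their costs, plus $\operatorname{Pen}(p)$ if $p$ variates change. At each time there are at most $(2L+2)^d$ joint states and $(5L+5)^d$ joint moves.

Keep a cheapest path to each reachable joint state, and at time $n$ output the segmentation of the cheapest path overall. With cumulative sums, this takes the stated number of operations. Only past data are used, so it is a pruning procedure.

Along any path, a segment $I$ of length at most $L$ is charged $\mathcal C(y_{i,I})$. A longer segment with level $g$ is charged $\mathcal C(y_{i,I})+|I|(g-\bar y_{i,I})^2$. The cost of a path is therefore at least the value of $Q$ at its segmentation.

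Now take a minimiser of $Q$. For each segment $I$ longer than $L$, let $g$ be a multiple of $\gamma$ nearest to $\bar y_{i,I}$. By Lemma A.1, the mean of any $L$ consecutive observations in $I$ is within $(2\lambda/L)^{1/2}=L\gamma/2$ of $\bar y_{i,I}$. Hence $g\in G_{i,t}$ at every time at which it is needed. This gives a path of cost at most

$$
\min Q+nd\gamma^2/4=\min Q+2\lambda dn/L^3.
$$

If $L=n$, no segment is longer than $L$ and the algorithm is exact. ∎

**Proof of Theorem 4.2**: Call $J\subseteq\{1,\dots,n\}$ dyadic if it has the form $\{q2^j+1,\dots,(q+1)2^j\}$. For each dyadic $J$, give variate $i$ the levels

$$
\bar y_{i,J}+\frac kL\left(\frac{2\lambda}{|J|}\right)^{1/2},\qquad k=-L,\dots,L,
$$

labelled by $(J,k)$. These levels are *available* on $J$ and at the $3|J|$ times on either side of it. At most seven intervals of each length contribute at a given time. So at most $H=21L\log_2(2n)$ levels are available to each variate.

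We minimise the sum of squared residuals plus the penalty over all fits that use available levels, with a single level on each segment. This is a shortest path problem in which each time step has two halves.

1. Each variate keeps its level or moves to a blank state. We charge $\operatorname{Pen}(p)$ if $p$ variates become blank.
2. Each blank variate takes any level available at the new time. The others keep their levels, which must still be available. We charge the new squared residuals.

Each half has at most $(2H)^d$ joint moves, which gives the operation count. As before, the cost of a path is at least the value of $Q$ at its segmentation.

Every segment $I$ of a minimiser contains a dyadic $J$ with $|J|>|I|/4$, and the levels of $J$ are available throughout $I$. By Lemma A.1, one of them is within $(2L)^{-1}(2\lambda/|J|)^{1/2}$ of $\bar y_{i,I}$. Using it adds at most $2\lambda/L^2$ to the cost. A minimiser with at most $m$ changepoints has at most $d(m+1)$ segments, and the result follows. ∎

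**Proof of Theorem 4.3**: For the upper bound, apply Theorem 4.1 with $L=\lfloor M^{1/d}/2\rfloor-1\ge M^{1/d}/4$.

For the lower bound, let $N=\lceil(2M)^{1/d}\rceil\le3M^{1/d}$. For a *key* $z\in\{0,\dots,N-1\}^d$, consider the program with $r=d$ registers, two steps, no resets and no tests, in which step 1 permits all values and $X_{i,2}=\{z_i\}$. Its only successful run takes the value $z$ at both steps. The first block of its dataset does not depend on $z$.

Take $B=\lceil2(d+3)\lambda\rceil+1\le9d\lambda$. Then $T\le C_1d^4\lambda^2M^{1/d}$ for an absolute constant $C_1$, so $n\ge2T$ if $c$ is small enough.

Draw $R=\lfloor n/(2T)\rfloor\ge n/(4T)$ independent uniform keys. Use Lemma A.2 to join their datasets, followed if necessary by a piece of zeros that brings the length to $n$. The added offsets do not depend on the keys.

Consider the list held by a pruning procedure at the end of the first block of copy $k$. It is independent of the $k$th key. Within that block, each member of the list agrees with the encoding of at most one key. So, with probability at least $1-M/N^d\ge1/2$, no member agrees with the encoding of the $k$th key.

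The output extends a member of this list. On the event just described, Lemma A.4 shows that its restriction to copy $k$ has excess at least $T^{-2}$. By Lemma A.2, the expected total excess is at least

$$
\frac{R}{2T^2}\ge\frac{n}{8T^3}\ge\frac{n}{8C_1^3d^{12}\lambda^6M^{3/d}}.
$$

Some fixed choice of keys gives an expected excess at least this large. ∎

**Proof of Theorem 4.4**: An algorithm for the $(a,b)$ problem decides whether a program with tests has a successful run. We run it on the dataset of Lemma A.5, stop it if it exceeds its time bound, and accept if its output encodes a successful run on some copy. For (i) to (iii), it remains to choose suitable programs.

Any clause in the bits of the registers can be written as a test. We let $A_{i,k}$ contain the values of register $i$ that satisfy one of the literals stored in that register.

(i) Given a 3-SAT formula, use $N=2$, one register for each variable, one step for each clause, and no resets. A successful run is a satisfying assignment. In Lemma A.5, $n$ is polynomial in the size of the formula and $d\le n^\epsilon$.

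(ii) Deciding whether a graph has a clique of size $r$ is W[1]-complete with parameter $r$ (Downey and Fellows, 1995). For a graph on $N\ge r\ge2$ vertices, use $r$ registers and no resets. For each pair $i<j$ and each vertex $v$, test that $x_i\ne v$ or that $x_j$ is a neighbour of $v$. A successful run exists exactly when there is an $r$-clique. Here $d=r+1$ and $s\le N^3$, so $n=N^{O(1)}$ with an exponent that does not depend on $r$.

(iii) Let $\phi$ be given with a path decomposition of width $w$. We group its variables into large registers, a standard device (Williams, 2005; Lampis, 2025). Put

$$
q=\lceil(w+1)/(d-2)\rceil,\qquad N=2^q,\qquad r=d-1.
$$

At any time, $d-2$ registers are *working* and one is *spare*. The bits of the working registers provide at least $w+1$ slots.

Go through the bags in order. On reaching a bag, first free the slots of the variables that have left. Then introduce each new variable as follows.

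1. Assign it a free slot, say bit $\ell$ of working register $i$.
2. Reset the spare register, in a step whose test is always passed.
3. For each bit other than $\ell$, use two clauses to require that the spare register agrees with register $i$ in that bit.
4. Exchange the roles of these two registers.

Once the bag is loaded, test each clause of $\phi$ that it contains and that has not been tested before.

Steps 1 to 4 leave the new variable unconstrained and preserve the contents of every other slot. Each variable is introduced once and keeps its value until it leaves. A successful run therefore exists exactly when $\phi$ is satisfiable.

There are at most $2q$ steps for each variable and one for each clause, so $s=|\phi|^{O(1)}$. An $O(n^e)$ algorithm with $e\ge1$ then decides $\phi$ in time

$$
N^{e/\kappa}|\phi|^{O(1)}=2^{ew/\{\kappa(d-2)\}}|\phi|^{O(1)}.
$$

If $e<\kappa(d-2)$, this contradicts the hypothesis.

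(iv) Use the faster of Theorem 4.1 with $L=\lceil(2\lambda dn^{1-a})^{1/3}\rceil$ and Theorem 4.2 with $L=\lceil(4\lambda dn^{b-a})^{1/2}\rceil$. Each has excess at most $n^a$. Since $\lambda=O(\log n)$, the number of arithmetic operations is $n^{1+\kappa d+o(1)}$. Section C converts this into a running time. ∎

## C Computational Discussion

Both algorithms can be run in finite precision. Round each grid spacing up to a power of two. The grids still cover the required ranges with the same number of points, and the bounds on the excess grow by a factor of at most four. Evaluating the cost of each joint move to within $n^{-4}$ adds $O(n^{-3})$ to the excess.

Since $a\ge-2$, both effects are absorbed by multiplying $L$ by a constant. For $O(\log n)$-bit data, every operation then takes polylogarithmic time, so the exponent in Theorem 4.4(iv) is unchanged.
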